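\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{indentfirst}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\br}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\NH}{\mathcal{N}_H}
\newcommand{\NS}{\mathcal{N}_S^\lambda}
\newcommand{\TFN}{\mathcal{TFN}^{\mathrm{hard}}_{n,m}}
\newcommand{\Tmax}{\mathcal{T}_{\max}}
\newcommand{\prf}[1][Proof]{\par\medskip\noindent{\bf #1. }}
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{On the Expressive Power of Transformers for Maxout Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu, Yang and Zhou showed that, on a compact set, every maxout network is computed exactly by a hardmax Transformer of comparable size, and that replacing hardmax by softmax with scaling parameter $\lambda$ causes an error $\mathcal{O}(1/\lambda)$. We give a short, self-contained proof of this theorem for every depth and rank. It uses a single kind of attention head, of size one, which returns the maximum, the mean or the minimum of a row according to the sign of its query. On a nonnegative row that contains a zero, such a head delivers a sum or a maximum to one token and nothing to the others. The head is globally Lipschitz and uniformly close to its softmax version, so the softmax estimate reduces to a one-line recursion. No size parameter of the original theorem increases, the head size falls from two to one, and $D$ maxout layers of rank at most the sequence length take $2D+1$ blocks instead of $3D$.
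\end{abstract}

\section{Introduction}\label{sec:intro}

The Transformer~\cite{vaswani} is the standard architecture for sequence data, but much less is known about the functions it represents than about those represented by fully connected networks. A direct way to narrow this gap is to simulate the latter by the former. The obstacle is weight sharing. A fully connected layer has separate weights for every pair of positions, whereas a Transformer applies the same weights at each token and lets tokens communicate only through attention.

Gu, Yang and Zhou~\cite{gyz} obtained such a simulation for maxout networks, whose neurons take maxima of affine functions. Their theorem bounds all five size parameters of the Transformer explicitly, is exact under hardmax attention, and gives an error $\mathcal{O}(1/\lambda)$ under softmax attention. It is the basis of their results on ReLU networks, continuous piecewise linear functions and linear regions.

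The plan of their proof is natural, and we keep it: compute the contribution of each token to each affine function, add the contributions, and take maxima. The length comes from carrying it out. Tokens are translated into disjoint boxes, where piecewise linear selectors recognize them. Sums and maxima use two different head designs, the second with a mask whose size depends on the range of the data, and each design has its own error estimate. For deep networks the translations are rebuilt after every layer, and an induction keeps the perturbed softmax tokens in disjoint boxes.

All of these devices can be dropped. Consider a head of size one whose keys and values are the same row $\bm z^\top$ of the hidden matrix. A token with query $q$ receives
\begin{equation}\label{eq:three}
\bm z^\top\sigma_H(q\bm z)=
\begin{cases}
\max(\bm z), & q=1,\\
\operatorname{mean}(\bm z), & q=0,\\
\min(\bm z), & q=-1,
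\end{cases}
\end{equation}
where $\sigma_H$ is the hardmax. We arrange that $\min(\bm z)=0$. The query $-1$ then switches a token off, while the queries $0$ and $1$ give the two operations that a maxout layer needs. This paper contributes the following.
\begin{itemize}
\item We prove all four forms of the simulation theorem \cite[Theorems~3.1, 3.2, 3.4 and~3.5]{gyz}, in the same model, from one construction. It has no masks, no disjoint boxes and no token-dependent translations.

\item We obtain the softmax estimate without following the construction step by step. The three functions in~\eqref{eq:three} are Lipschitz everywhere, and their softmax versions are within $\mathcal{O}(1/\lambda)$ of them everywhere. It therefore does not matter where the perturbed computation goes.

\item The resulting networks are smaller. They have heads of size one, narrower feedforward layers and, in the deep case, about two thirds as many blocks.
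\end{itemize}

\subsection{Related Works}

\paragraph{Feedforward and maxout networks.}
Universal approximation by feedforward networks is classical~\cite{cybenko}. Maxout units were introduced in~\cite{goodfellow}, and the linear regions of maxout networks were counted in~\cite{montufar2014,montufar2022}. A simulation theorem carries such results over to Transformers.

\paragraph{Transformers.}
Universality was proved by Yun et al.~\cite{yun}, and with one attention layer by Kajitsuka and Sato~\cite{kajitsuka}. Liu et al.~\cite{liu} relate attention to max-affine partitions. More recently, de Feo~\cite{defeo} and Hong, Ko and Song~\cite{hong} realized feedforward networks by softmax Transformers. Their realization theorems concern scalar activations, which are evaluated in the feedforward layers. Here a number of blocks independent of $T$ must take maxima of up to $T$ terms, where $T$ is the sequence length. The closest work is~\cite{gyz}, which contains the only earlier proof of this theorem that we know.

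\paragraph{Origins of the ingredients.}
From~\cite{gyz} we take the plan described above and its allocation of rows, the one-hot positional block, the auxiliary token, the reduction of large ranks by carrying the input along, and the scalar softmax estimate reproved in~\eqref{eq:boltz}. The function $\bm z^\top\mathrm{softmax}(\lambda\bm z)$ is the Boltzmann operator~\cite{asadi,kajitsuka}, whose limits at $\lambda=0,\pm\infty$ are well known. Averaging by a zero query appears in~\cite{lee}, and a size-one head for the maximum in~\cite[Exercise~5.1]{bollig}. A special token serves as a default target of attention in compiled Transformers~\cite{lindner}. Using ReLUs to multiply a bounded number by a bit, or to erase a residual coordinate, is standard; see, for example,~\cite[Appendix~H]{seo}. What we add is the use of the minimum in~\eqref{eq:three} to address a single token, and the resulting global error argument. Everything needed is proved below.

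\subsection{Organization of This Paper}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} states the theorems, sketches the construction and compares the sizes with those of~\cite{gyz}. Section~\ref{sec:conclusion} concludes. The complete proofs are in Appendices~\ref{app:shallow} and~\ref{app:deep}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
The notation and the model agree with~\cite{gyz}.
\begin{itemize}
\item $[n]:=\{1,\dots,n\}$. The symbols $\bm 0$, $\bm 1$, $\bm e_i$ and $I_n$ stand for a zero array, an all-ones vector, a standard basis vector and the identity matrix.

\item A sequence of $T$ tokens is a matrix $X=(\bm x_1,\dots,\bm x_T)\in\br^{n\times T}$. Its first $c$ rows form $X_{1:c,:}$, which is empty if $c=0$.

\item $\|A\|_\infty$ is the largest absolute row sum of $A$, and $\|f\|_{L^\infty(\Omega)}:=\sup_{X\in\Omega}\|f(X)\|_\infty$.

\item The hardmax $\sigma_H(\bm z)$ is the uniform probability vector on the indices where $\bm z$ is largest. For $\lambda>0$, the scaled softmax is $[\sigma_S^\lambda(\bm z)]_i:=e^{\lambda z_i}/\sum_j e^{\lambda z_j}$. Both act on matrices column by column, and $\relu(x):=\max\{x,0\}$ acts entry by entry.
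\end{itemize}

\subsection{Transformer Networks}

\paragraph{Transformer Block.}
A block is a map $\mathrm{FF}\circ\mathrm{Attn}$ on hidden matrices $S\in\br^{d\times(T+1)}$, where
\begin{align*}
\mathrm{Attn}(S)&=S+\sum_{h=1}^H W_O^hW_V^hS\,\sigma\bigl[(W_K^hS)^\top W_Q^hS\bigr],\\
\mathrm{FF}(S)&=S+W_2\,\relu(W_1S+\bm b_1\bm 1^\top)+\bm b_2\bm 1^\top .
\end{align*}
Here $W_K^h,W_Q^h,W_V^h,(W_O^h)^\top\in\br^{k\times d}$, $W_1,W_2^\top\in\br^{r\times d}$, $\bm b_1\in\br^r$ and $\bm b_2\in\br^d$. Thus the block has $H$ heads of size $k$ and feedforward width $r$. The $h$-th summand is the \emph{output} of head $h$.

\paragraph{Positional Embedding and Auxiliary Token.}
The input $X\in\br^{n\times T}$ is extended by one constant token, which we take to be zero. It is then embedded as $E(X)=A\,(X,\bm 0)+B$, with $A\in\br^{d\times n}$ and $B\in\br^{d\times(T+1)}$.

\paragraph{Transformer Network.}
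A network applies $E$, then $L$ blocks, then a readout matrix in $\br^{m\times d}$, and discards the last column. The class of these networks with $\sigma=\sigma_H$ is $\TFN(L,d,k,H,r)$. If $\NH$ is such a network, $\NS$ has the same weights and $\sigma=\sigma_S^\lambda$.

A layer with zero weights is the identity. More generally, each of $L,d,k,H,r$ can be increased by padding with zero weights, and this changes neither $\NH$ nor $\NS$.

\section{Approximation for Maxout Networks by Transformers}\label{sec:main}

A \emph{maxout layer} of rank $p$ is the entrywise maximum of $p$ affine maps from $\br^{n\times T}$ to $\br^{m\times T}$, which we call its \emph{pieces}. Every output entry may depend on all $nT$ input entries. These layers form the class $\Tmax(n\times T,p,m\times T)$. A \emph{$D$-layer maxout network} of rank $p$ and width $mT$ is one such layer followed by $D-1$ layers from $\Tmax(m\times T,p,m\times T)$.

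Throughout this section $\Omega\subset\br^{n\times T}$ is compact. We begin with one layer.

\begin{thm}[A Maxout Layer with $p\le T$]\label{thm:shallow}
For every $f\in\Tmax(n\times T,p,m\times T)$ with $p\le T$, there are a network
\[
\begin{aligned}
\NH\in\TFN\bigl(&L=3,\quad d=\max\{n,\,m(Tp+T+1)\}+T+1,\\
&k=1,\quad H=Tmp,\quad r=(n+1)(T+1)\bigr)
\end{aligned}
\]
and a constant $C>0$ such that
\begin{equation}\label{eq:goal}
\NH|_\Omega=f|_\Omega,
\qquad
\|\NS-\NH\|_{L^\infty(\br^{n\times T})}\le C/\lambda\quad\text{for all }\lambda>0.
\end{equation}
\end{thm}

Here and below, \eqref{eq:goal} gives $\|\NS-f\|_{L^\infty(\Omega)}<\epsilon$ whenever $\lambda>C/\epsilon$. Thus $\lambda=\mathcal{O}(1/\epsilon)$ suffices for accuracy $\epsilon$.

\paragraph{Proof Sketch.}
Each entry of each piece is a sum of $T$ terms, one for each token. After adding a constant, which is subtracted again from the output, all terms are nonnegative.

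\paragraph{Step 1: Writing the terms.}
A feedforward layer, gated by the one-hot position, writes the terms of each sum along a row and puts $0$ at the auxiliary token. These rows have minimum $0$.

\paragraph{Step 2: Adding and maximizing.}
By~\eqref{eq:three}, one head can deliver the sum of such a row to any chosen position. One attention layer therefore lines up the $p$ competitors for each output entry in a row of their own. Since $p\le T$, that row again has minimum $0$. A second attention layer delivers its maximum to the correct token.

\medskip
The feedforward layer in Step~1 also erases whatever was stored before. The same steps can therefore be repeated, at a cost of two blocks for each further layer.

\begin{thm}[Deep Maxout Networks with $p\le T$]\label{thm:deep}
If $f$ is a $D$-layer maxout network of width $mT$ and rank $p\le T$, then~\eqref{eq:goal} holds for some $C$ and some
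\[
\begin{aligned}
\NH\in\TFN\bigl(&L=2D+1,\quad d=\max\{n,\,m(Tp+T+1)\}+T+1,\\
&k=1,\quad H=Tmp,\quad r=(\max\{n,mp\}+1)(3T+1)\bigr).
\end{aligned}
\]
\end{thm}

\begin{coro}[ReLU Networks]\label{cor:relu}
Suppose that $T\ge2$ and that $f:\br^{n\times T}\to\br^{m\times T}$ consists of $D\ge1$ fully connected ReLU layers of width $mT$ followed by an affine map. Then~\eqref{eq:goal} holds with $L=2D+2$ and with $d,k,H,r$ as in Theorem~\ref{thm:deep} for $p=2$.
\end{coro}

For larger ranks we keep a running maximum and take in $s-1$ new pieces at a time.

\begin{thm}[Maxout Networks of Arbitrary Rank]\label{thm:general}
Let $f$ be a $D$-layer maxout network of width $mT$ and rank $p$, and let $2\le s\le T$ with $s<p$. Put $J:=\lceil (p-1)/(s-1)\rceil$. Put $\nu:=n$ if $D=1$, and $\nu:=\max\{n,m\}$ otherwise. Then~\eqref{eq:goal} holds for some $C$ and some
\[
\begin{aligned}
\NH\in\TFN\bigl(&L=2JD+1,\quad d=\nu+m(Ts+T+1)+T+1,\\
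&k=1,\quad H=Tms,\quad r=(\max\{n+m,ms\}+1)(3T+1)\bigr).
\end{aligned}
\]
\end{thm}

\begin{remark}\label{rem:compare}
The theorems of~\cite{gyz} assert exactness on $\Omega$, and softmax accuracy $\epsilon$ with $\lambda=\mathcal{O}(1/\epsilon)$, for $k=2$ and the following sizes.
\begin{center}
\upshape\footnotesize
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccc}
\hline
Theorem in~\cite{gyz} & $L$ & $d-T-1$ & $H$ & $r$\\
\hline
3.1 & $3$ & $\max\{n,m(Tp+T+1)\}$ & $Tmp$ & $4(n+1)(T+3)$\\
3.2 & $3D$ & $\max\{n,m(Tp+T+p+2)\}$ & $(T+1)mp$ & $4(\max\{n,mp\}+1)(T+3)$\\
3.4, 3.5 ($s<p$) & $3JD$ & $\nu+m(Ts+T+s+2)$ & $(T+1)ms$ & $4(\max\{n+m,ms\}+1)(T+3)$\\
\hline
\end{tabular}
\end{center}
Their Theorem~3.4 is the case $D=1$ of the last row. For $p\le s\le T$, their Theorems~3.4 and~3.5 allow at least the sizes in the first and second row, respectively. Every entry of the table is at least the corresponding size in Theorem~\ref{thm:shallow}, \ref{thm:deep} or~\ref{thm:general}. Padding therefore gives all four theorems as stated in~\cite{gyz}.
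\end{remark}

\begin{remark}\label{rem:constant}
Multiplying every query matrix by $C$ leaves the function $\NH$ unchanged and replaces $\lambda$ by $C\lambda$ in $\NS$. At the price of larger query weights, one may thus take $C=1$ in~\eqref{eq:goal}. This also gives the error bounds in~\cite[Remarks~3.3 and~3.4]{gyz}.
\end{remark}

\begin{remark}\label{rem:parameters}
The construction is parameter-efficient in the sense of~\cite{gyz}. The networks in the three theorems can be chosen with $\mathcal{O}\bigl(T^2mp\,(n+(D-1)m)\bigr)$ nonzero weights, which is the order of the number of parameters of $f$. The count is given in Remark~\ref{rem:count}.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
Two elementary tools suffice to simulate maxout networks by Transformers: a feedforward layer gated by position, and a scalar head that returns a maximum, a mean or a minimum. Both are globally Lipschitz, which makes the passage to softmax immediate. The applications in~\cite{gyz} to convex functions, continuous piecewise linear functions and linear regions use only the statements of the simulation theorems, so they can rest on the present proof. We have not tried to optimize the sizes, and we claim no lower bounds.

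\begin{appendices}

\section{Proof of Theorem~\ref{thm:shallow}}\label{app:shallow}

We prove a lemma that also covers the deep cases. A \emph{stage} of rank $s$ is a maxout layer that passes on some of its input rows as well:
\[
\Phi:\br^{a\times T}\to\br^{(c+m)\times T},\qquad
\Phi(Y)=\begin{pmatrix}Y_{1:c,:}\\ g(Y)\end{pmatrix},
\]
where $g\in\Tmax(a\times T,s,m\times T)$ and $0\le c\le a$. Only Theorem~\ref{thm:general} needs $c>0$.

All hidden matrices will have the form
\[
S=\begin{pmatrix}Z\\ I_{T+1}\end{pmatrix},\qquad Z\in\br^{w\times(T+1)}.
\]
The last $T+1$ rows of every $W_O^h$, $W_2$ and $\bm b_2$ will be zero, so the block $I_{T+1}$ is never altered, under either activation. We therefore regard each layer as a map of $Z$, which we call the \emph{workspace}. The workspace \emph{holds} a matrix $Y$ if $Y$ occupies the first $T$ columns of a fixed list of its rows.

\begin{lem}\label{lem:main}
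Let $\Omega\subset\br^{n\times T}$ be compact. Let $f=\Phi_N\circ\dots\circ\Phi_1$ be a composition of stages of rank $s\le T$, with dimensions $(a_\ell,c_\ell)$, where $a_1=n$ and $c_N=0$. Put
\[
w:=\max\Bigl\{n,\ \max_\ell c_\ell+m(Ts+T+1)\Bigr\},
\]
and assume that $r\ge T(n+1)+n$ and that $r\ge T(a_\ell+1)+w$ for $2\le\ell\le N$. Then~\eqref{eq:goal} holds for some $C$ and some $\NH\in\TFN(2N+1,\,w+T+1,\,1,\,Tms,\,r)$.
\end{lem}

\prf
We use only the feedforward layers of Lemma~\ref{lem:ff} and the heads of Lemma~\ref{lem:head}. Both lemmas are proved directly below.

\medskip\noindent\textbf{(1) Hardmax Case}

The embedding puts $(X,\bm 0)$ in the first $n$ rows of the workspace and zeros in the others. Suppose that, for every $X\in\Omega$, the workspace holds the input $Y=(\bm y_1,\dots,\bm y_T)$ of the stage $\Phi=\Phi_\ell$. We build three layers after which it holds $\Phi(Y)$. The layers built so far are continuous, so the workspace stays bounded as $X$ ranges over $\Omega$.

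For $i\in[m]$, $u\in[T]$ and $j\in[s]$, write entry $(i,u)$ of the $j$-th piece of $g$ as
\[
P_{iuj}-\theta,\qquad P_{iuj}:=\sum_{t=1}^T\varphi_{iujt}(\bm y_t),
\]
where each $\varphi_{iujt}$ is affine and $\varphi_{iujt}(\bm y_t)\ge0$ for all $X\in\Omega$. To do so, split the linear part among the tokens, assign the bias to the first token, and add the same large constant $\theta/T$ to every term.

\smallskip\noindent\textit{Step 1: Writing the terms.}
Give $m(Ts+T+1)$ distinct rows the labels $(i,u,j)$, $(i,u)$ and $(i)$. By Lemma~\ref{lem:ff}, one feedforward layer overwrites the workspace with
\[
\begin{array}{ll}
\text{row }(i,u,j): & \bigl(\varphi_{iuj1}(\bm y_1),\dots,\varphi_{iujT}(\bm y_T),\,0\bigr),\\[2pt]
\text{row }(i,u): & (0,\dots,0,\,0),\\[2pt]
\text{row }(i): & (-\theta,\dots,-\theta,\,0),\\[2pt]
c_\ell\text{ further rows}: & (Y_{1:c_\ell,:},\,\bm 0),
\end{array}
\]
and zeros elsewhere. Width $r$ suffices, because the lemma applies with $v=n$ for $\ell=1$ and with $v=w$ afterwards.

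\smallskip\noindent\textit{Step 2: Adding and maximizing.}
Row $(i,u,j)$ has minimum $0$. By Lemma~\ref{lem:head}, one head adds its sum to column $j$ of row $(i,u)$ and changes nothing else. An attention layer with these $Tms$ heads turns row $(i,u)$ into
\[
(P_{iu1},\dots,P_{ius},0,\dots,0).
\]
As $s\le T$, this row also has minimum $0$. By Lemma~\ref{lem:head} again, one head adds its maximum to column $u$ of row $(i)$. After an attention layer with these $Tm$ heads, that entry is
\[
\max_{j\in[s]}P_{iuj}-\theta=(g(Y))_{i,u}.
\]
The workspace now holds $\Phi(Y)$.

Call the three layers $\mathsf F_\ell$, $\mathsf S_\ell$ and $\mathsf M_\ell$. Written as pairs (attention, feedforward), the blocks of the network are
\[
(\mathrm{id},\mathsf F_1),\ (\mathsf S_1,\mathrm{id}),\ (\mathsf M_1,\mathsf F_2),\ (\mathsf S_2,\mathrm{id}),\ \dots,\ (\mathsf S_N,\mathrm{id}),\ (\mathsf M_N,\mathrm{id}).
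\]
There are $2N+1$ of them. The readout selects the rows $(i)$, so $\NH=f$ on $\Omega$.

\medskip\noindent\textbf{(2) Softmax Case}

Let $G_1,\dots,G_{2L}$ be the layers of $\NH$, and $G_1^\lambda,\dots,G_{2L}^\lambda$ those of $\NS$. There is a constant $\kappa$ such that, for all $i$, all $\lambda>0$ and \emph{all} $Z,Z'\in\br^{w\times(T+1)}$,
\[
\|G_i^\lambda(Z)-G_i(Z)\|_\infty\le\kappa/\lambda,
\qquad
\|G_i(Z)-G_i(Z')\|_\infty\le\kappa\|Z-Z'\|_\infty .
\]
Indeed, a feedforward layer is Lipschitz and does not involve $\lambda$, and for an attention layer we sum Lemma~\ref{lem:head}(ii) over the heads. Fix any input $X\in\br^{n\times T}$, and let $\Delta_i$ be the distance between the two workspaces after $i$ layers. By the triangle inequality,
\[
\Delta_0=0,\qquad \Delta_i\le\kappa/\lambda+\kappa\Delta_{i-1}.
\]
Hence $\Delta_{2L}\le C/\lambda$ with $C:=\kappa+\dots+\kappa^{2L}$. The output is a submatrix of the last workspace, so~\eqref{eq:goal} follows.
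\done

Theorem~\ref{thm:shallow} is the case $N=1$, $s=p$ of Lemma~\ref{lem:main}. It remains to supply the two tools. The first lets a shared feedforward layer apply a different affine map at each token.

\begin{lem}\label{lem:ff}
Let $Z$ range over a bounded set of workspaces that vanish outside $v$ fixed rows, and let $Y=(\bm y_1,\dots,\bm y_T)\in\br^{a\times T}$ be the matrix that $Z$ holds in $a$ fixed rows. For any affine maps $\psi_1,\dots,\psi_T:\br^a\to\br^w$, there is a feedforward layer of width $T(a+1)+v$ that maps every such $Z$ to
$\bigl(\psi_1(\bm y_1),\dots,\psi_T(\bm y_T),\bm 0\bigr)$.
\end{lem}

\prf
Let $\mu$ bound the absolute values of the entries of all these $Z$. A column of the hidden matrix consists of a workspace part $\bm z$ and a one-hot position $\bm\pi\in\{0,1\}^{T+1}$. Let $\bm y=(y_1,\dots,y_a)^\top$ be the part of $\bm z$ in the rows that hold $Y$. For $t\in[T]$, $i\in[a]$ and each of the $v$ rows $\alpha$,
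\begin{align*}
\pi_t&=\relu(\pi_t),\\
\pi_ty_i&=\relu\bigl(y_i+(2\pi_t-1)\mu\bigr)-\mu\,\relu(\pi_t),\\
z_\alpha&=\relu(z_\alpha+\mu)-\mu .
\end{align*}
These identities use $T+Ta+v$ hidden units. The vector $-\bm z+\sum_{t=1}^T\pi_t\psi_t(\bm y)$ is a fixed linear function of their left-hand sides, hence an affine function of the hidden units. Let this function define $W_2$ and $\bm b_2$. The residual connection cancels $-\bm z$. What remains is $\psi_t(\bm y_t)$ in column $t\le T$, and $\bm 0$ in column $T+1$.
\done

The second tool is the head~\eqref{eq:three}.

\begin{lem}\label{lem:head}
Fix two rows $\alpha,\beta\in[w]$, a column $u\in[T]$, and $\mathrm{op}\in\{\mathrm{sum},\max\}$. Write $\bm z^\top$ for row $\alpha$ of $Z$. There is a head of size one, writing only to row $\beta$, with the following properties.
\begin{itemize}
\item[(i)] If $\min(\bm z)=0$, its hardmax output is $\mathrm{op}(\bm z)$ in entry $(\beta,u)$ and zero elsewhere.
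\item[(ii)] On all of $\br^{w\times(T+1)}$, its hardmax output is a Lipschitz function of $Z$, and its softmax output differs from it by at most $T(T+1)/(e\lambda)$ in each entry.
\end{itemize}
\end{lem}

\prf
Set $(q_u,\gamma):=(0,T+1)$ for the sum, and $(q_u,\gamma):=(1,1)$ for the maximum. Set $q_t:=-1$ for all other $t\in[T+1]$. Take
\[
W_K=W_V=\bm e_\alpha^\top,\qquad W_Q=(\bm 0_w^\top,q_1,\dots,q_{T+1}),\qquad W_O=\gamma\,\bm e_\beta .
\]
Column $t$ of the score matrix is $q_t\bm z$. So the output vanishes outside row $\beta$, and its entry $(\beta,t)$ is $\gamma\,\bm z^\top\sigma(q_t\bm z)$. For $q_t=1,0,-1$, the vector $\sigma_H(q_t\bm z)$ is uniform on the largest entries of $\bm z$, on all entries, and on the smallest entries, respectively. This is~\eqref{eq:three}. It gives~(i), and it gives the Lipschitz property because the maximum, mean and minimum are Lipschitz.

If $q_t=0$, softmax and hardmax agree. If $q_t=1$, put $\delta_j:=\max(\bm z)-z_j\ge0$. Then
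\begin{equation}\label{eq:boltz}
0\le\max(\bm z)-\bm z^\top\sigma_S^\lambda(\bm z)
=\frac{\sum_{j=1}^{T+1}\delta_je^{-\lambda\delta_j}}{\sum_{j=1}^{T+1}e^{-\lambda\delta_j}}
\le\frac{T}{e\lambda},
\end{equation}
because some $\delta_j$ is zero and $\delta e^{-\lambda\delta}\le1/(e\lambda)$ for all $\delta\ge0$. If $q_t=-1$, apply~\eqref{eq:boltz} to $-\bm z$. Since $\gamma\le T+1$, this proves~(ii).
\done

\section{Proofs of Theorems~\ref{thm:deep} and~\ref{thm:general} and Corollary~\ref{cor:relu}}\label{app:deep}

Both width conditions of Lemma~\ref{lem:main} are met by $r=(\rho+1)(3T+1)$ whenever
\begin{equation}\label{eq:rho}
a_\ell\le\rho\quad\text{for all }\ell,\qquad w\le(2T+1)\rho .
\end{equation}

\prf[Proof of Theorem~\ref{thm:deep}]
Apply Lemma~\ref{lem:main} to the $D$ layers of $f$, with $s=p$ and all $c_\ell=0$. Here $a_\ell\in\{n,m\}$ and $w=\max\{n,m(Tp+T+1)\}$, so~\eqref{eq:rho} holds with $\rho=\max\{n,mp\}$.
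\done

\prf[Proof of Theorem~\ref{thm:general}]
Consider one layer of $f$, with pieces $F_1,\dots,F_p$ and input $Y\in\br^{b\times T}$. Thus $b=n$ for the first layer and $b=m$ for the others. Cover $\{2,\dots,p\}$ by lists $\Lambda_1,\dots,\Lambda_J$ of length $s-1$, with repetitions if necessary, and note that $J\ge2$. Define entrywise
\[
U_0:=F_1(Y),\qquad U_j:=\max\Bigl\{U_{j-1},\ \max_{i\in\Lambda_j}F_i(Y)\Bigr\},\quad j\in[J].
\]
The layer is then a composition of $J$ stages of rank $s$:
\[
Y\longmapsto\begin{pmatrix}Y\\U_1\end{pmatrix}\longmapsto\dots\longmapsto\begin{pmatrix}Y\\U_{J-1}\end{pmatrix}\longmapsto U_J .
\]
Apply Lemma~\ref{lem:main} to all $JD$ stages. We have $\max_\ell c_\ell=\nu$, $a_\ell\le\nu+m$ and $w=(\nu+m)+Tm(s+1)$. Put $\rho:=\max\{n+m,ms\}$. Since $s\ge2$, we have $\nu+m\le\rho$ and $m(s+1)\le2\rho$, so~\eqref{eq:rho} holds.
\done

\prf[Proof of Corollary~\ref{cor:relu}]
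A ReLU layer is a rank-$2$ maxout layer with one zero piece, and the final affine map is a rank-$2$ maxout layer with two equal pieces. Use the construction of Theorem~\ref{thm:deep} for these $D+1$ layers. In the last stage no maximum is needed: add the sum of row $(i,u,1)$ directly to column $u$ of row $(i)$, and omit the last block. This leaves $2D+2$ blocks. The softmax argument is unchanged.
\done

\begin{remark}\label{rem:count}
To count nonzero weights, consider a stage of rank $s$ that belongs to a layer with input in $\br^{b\times T}$, where $s=p$ in Theorems~\ref{thm:shallow} and~\ref{thm:deep}. An entry of a piece depends on at most $bT$ variables, so writing one of the $Tms$ rows $(i,u,j)$ takes at most $T(b+1)$ entries of $W_2$. Each of the at most $2Tms$ heads has at most $T+4$ nonzero weights. The gates and the other rows take $\mathcal{O}(T(b+m))$. The next feedforward layer need only erase the $\mathcal{O}(b+Tms)$ rows that this stage used, at $\mathcal{O}(1)$ weights each. A stage thus costs $\mathcal{O}(T^2bms)$. A layer has either one stage with $s=p$, or $J$ stages with $Js\le4p$, and so costs $\mathcal{O}(T^2bmp)$. The embedding, the first erasure and the readout add $\mathcal{O}(n+m+T)$. Summing over the layers proves Remark~\ref{rem:parameters}.
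\end{remark}

\end{appendices}

\end{document}
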